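\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{bm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\title{Sobolev and H\"older Regularity of the Value Function in\\ Sparse Optimal Control of Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This article studies the regularity of the value function of sparse (or $L^0$) optimal control up to the boundary of the reachable set.
The system is linear and time-invariant, with $n$ states and $m$ inputs. Each input is bounded in magnitude, and the cost is the total support length over a fixed horizon.
For every controllable system we prove that the value function belongs to the Sobolev space $W^{1,q}$ for all $1\le q<2$.
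The threshold $2$ is exact unless every nonzero column of the input matrix is an eigenvector of the state matrix, in which case the value function is Lipschitz.
Without controllability or normality, we also prove H\"older continuity with exponent $1/P(n,m)$, where $P(n,m)$ is the largest product of at most $m$ positive integers with sum $n$.
For each $n$ and $m$, there is a system for which this exponent cannot be improved.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
{\em Sparse optimal control}, or {\em maximum hands-off control}, steers a state to the origin while keeping the actuators switched off for as long as possible~\cite{NQN}.
Its value function $V_0$ gives the least operating time required from each initial state.
The regularity of $V_0$ therefore measures the cost of an error in the initial state.
Since $V_0$ is convex, it is locally Lipschitz inside the reachable set, and the difficulty lies at the boundary.

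Ikeda and Nagahara~\cite{IN1} proved that $V_0$ is continuous on the whole reachable set for a controllable single-input system with nonsingular state matrix.
They then established strict convexity under the same assumption~\cite{IN2}, and continuity and convexity without nonsingularity~\cite{IN3}.
For the $L^1$ cost with controls in a Euclidean ball, Agrachev and Kazandjian~\cite{AK} proved joint continuity in all data at interior initial states.
Two other related results are Samet's theorem that nonatomic vector measures are open maps~\cite{Sam}, and the estimate of order $n$ for the strict convexity of reachable sets due to Colombo and Nguyen~\cite{CN}. The latter requires that each input alone control the system.

In this article, we strengthen the continuity theorems of \cite{IN1,IN3} in two ways, for linear time-invariant systems with $n$ states and $m$ inputs under a box constraint.
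First, $V_0$ is always H\"older continuous on the reachable set, and we find the best exponent valid for all systems of a given size.
It is $1/n$ for one input, but only $3^{-n/3}$ when $3$ divides $n$ and $m\ge n/3$.
Second, our main theorem shows that this poor behavior occupies very little volume. For every controllable system,
\[
\int \min\{\|\nabla V_0(\xi)\|,\lambda\}^2\,d\xi\le C(\log\lambda)^{n-1},\qquad \lambda\ge2,
\]
where the integral is over the reachable set.
Thus $\nabla V_0\in L^q$ for all $q<2$, in every dimension.
On the other hand, $\nabla V_0\in L^2$ only if $V_0$ is Lipschitz, and the power $n-1$ is attained by a multi-input system.
To our knowledge, the Sobolev estimate is new even in the setting of \cite{IN1}.

Section \ref{sec:preliminaries} collects notation and the facts we quote, and Section \ref{sec:problem} states the problem.
Section \ref{sec:solutions} reduces it to $L^1$-optimal control.
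Section \ref{sec:value} proves the two regularity theorems, and Section \ref{sec:example} gives examples that attain the bounds.
Section \ref{sec:conclusion} concludes.

\section{Mathematical Preliminaries}
\label{sec:preliminaries}
We write $x\cdot y$ for the inner product, $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $e_k$ for the standard basis vectors, and $|E|$ for the Lebesgue measure of a set $E$.
The positive constants $C$ and $c$ may change from line to line, and depend only on the system and the horizon.

Fix $T>0$. For a measurable $u=(u_1,\dots,u_m):[0,T]\to\R^m$, put
\[
\|u\|_0\triangleq\sum_{j}|\mathrm{supp}(u_j)|,\qquad
\|u\|_1\triangleq\sum_{j}\int_0^T|u_j|\,dt,\qquad
\|u\|_\infty\triangleq\max_j\operatorname*{ess\,sup}_{t}|u_j(t)|.
\]
As in \cite{IN1}, $\mathrm{supp}(u_j)$ is the closure of $\{t:u_j(t)\ne0\}$. Our results and proofs are unchanged if the closure is omitted.

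We use four standard facts.
\begin{itemize}
\item[(F1)] A convex function is locally Lipschitz and almost everywhere differentiable in the interior of its domain.
If $f$ is proper, convex and lower semi-continuous with conjugate $f^*$, then $p\in\partial f(\xi)$ if and only if $\xi\in\partial f^*(p)$~\cite{Roc}.
For a convex $h:\R^n\to\R$, the {\em Monge--Amp\`ere measure} $\mu_h(E)\triangleq|\partial h(E)|$ is a Borel measure. It has density $\det\nabla^2h$ if $h$ is $C^2$.
If convex functions $h_k$ tend to $h$ locally uniformly, then $\int\Phi\,d\mu_{h_k}\to\int\Phi\,d\mu_h$ for every continuous $\Phi$ with compact support~\cite[Ch.~1]{Gut}.
\item[(F2)] If $r\ge1$ and a smooth function $f$ satisfies $|f^{(r)}|\ge a>0$ on an interval, then the subset of that interval where $|f|\le\varepsilon$ has measure at most $C_r(\varepsilon/a)^{1/r}$, with $C_r$ depending only on $r$~\cite{CCW}.
\item[(F3)] (Gabrielov's theorem.) Let $X$ and $Y$ be compact boxes, and let $f$ be a vector function that is real-analytic near $X\times Y$.
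Then the number of connected components of $\{x\in X:f(x,y)=0\}$ is bounded uniformly in $y\in Y$~\cite[Sec.~3]{BM}.
\item[(F4)] (Area formula.) If $F$ is a $C^1$ map from an open subset of $\R^r$ to $\R^r$, and $E$ is a measurable subset of its domain, then~\cite[Ch.~3]{EG}
\[
\int_E|\det F'|\,dx=\int_{\R^r}\#\{x\in E:F(x)=y,\ \det F'(x)\ne0\}\,dy.
\]
\end{itemize}

\section{Sparse Optimal Control Problem}
\label{sec:problem}
Consider the system
\begin{equation}
\frac{dx(t)}{dt}=Ax(t)+Bu(t),\tag{S}\label{eq:system}
\end{equation}
where $A\in\R^{n\times n}$ and $B=[b_1\ \cdots\ b_m]\in\R^{n\times m}$. Put
\[
g_j(t)\triangleq-e^{-At}b_j,\qquad Lu\triangleq\sum_{j=1}^m\int_0^Tg_j(t)u_j(t)\,dt.
\]
A control $u$ steers $\xi$ to the origin at time $T$ exactly when $Lu=\xi$.
The set of {\em admissible controls} for $\xi$ and the {\em reachable set} are
\[
U(\xi)\triangleq\{u:\|u\|_\infty\le1,\ Lu=\xi\},\qquad R\triangleq\{Lu:\|u\|_\infty\le1\}.
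\]
The set $R$ is compact and convex.
The sparse optimal control problem $P_0$ minimizes $\|u\|_0$ over $U(\xi)$, and the $L^1$-optimal control problem $P_1$ minimizes $\|u\|_1$ over $U(\xi)$.
Their value functions are
\[
V_0(\xi)\triangleq\inf_{u\in U(\xi)}\|u\|_0,\qquad V_1(\xi)\triangleq\inf_{u\in U(\xi)}\|u\|_1,\qquad \xi\in R.
\]
For $m=1$, these are the problems of \cite{IN1}.

We also need the $A$-invariant subspaces
\[
W_j\triangleq\mathrm{span}\{b_j,Ab_j,\dots,A^{n-1}b_j\},\qquad W_I\triangleq\sum_{j\in I}W_j\quad\text{for } I\subset\{1,\dots,m\}.
\]
By analyticity, the values of $g_j$ on any interval of positive length span $W_j$.

\section{Solutions of Sparse Optimal Control Problem}
\label{sec:solutions}
The results of this section are known; see \cite{HL} for the minimum-time argument and \cite{Gri,IN3,IK} for the relation between $P_0$ and $P_1$.
We include short proofs in the form we need.

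\subsection{Bang-Bang Controls}
\begin{lemma}\label{lem:bang}
Let $h:[0,T]\to\R^d$ be real-analytic, let $H$ be the span of its values, and let $a\in\{0,-1\}$.
Put $Z(s)\triangleq\{\int_0^shv\,dt:a\le v\le1\}$.
For each nonzero $z\in Z(T)$, there are a least $s>0$ with $z\in Z(s)$ and a nonzero $p\in H$ such that $z=\int_0^shv\,dt$, where $v=1$ on $\{p\cdot h>0\}$ and $v=a$ on $\{p\cdot h<0\}$.
The function $p\cdot h$ has finitely many zeros.
If $a=-1$, then every sufficiently small $z\in H$ lies in $Z(T)$, and $s\to0$ as $z\to0$.
\end{lemma}
\begin{IEEEproof}
The sets $Z(s)$ are compact and convex, they vary continuously in the Hausdorff distance, and $Z(0)=\{0\}$.
Hence the least $s$ exists and is positive.
If $z$ were interior to $Z(s)$ relative to $H$, then uniform convergence of the support functions would give $z\in Z(s')$ for some $s'<s$.
So $z$ maximizes some nonzero $p\in H$ over $Z(s)$, which forces the stated form of $v$.
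The function $p\cdot h$ is analytic and not identically zero, so it has finitely many zeros.
If $a=-1$ and $s'>0$, the support function $\int_0^{s'}|p\cdot h|\,dt$ of $Z(s')$ is positive for all nonzero $p\in H$. Thus $Z(s')$ is a neighborhood of $0$ in $H$.
\end{IEEEproof}

\subsection{Relation between the Two Value Functions}
\begin{theorem}\label{thm:equal}
Both $P_0$ and $P_1$ have solutions for every $\xi\in R$. Moreover, $V_0=V_1$, and this function is convex on $R$.
\end{theorem}
\begin{IEEEproof}
The set $U(\xi)$ is weakly compact in $L^2$ and $\|\cdot\|_1$ is weakly lower semi-continuous, so $P_1$ has a solution $u$.
Apply Lemma \ref{lem:bang} with $a=0$ and $h=(g_j,1)$ to the positive and negative parts $u_j^\pm$ of $u_j$.
We obtain finite, possibly empty, unions of intervals $E_j^\pm$ with
\[
\int_{E_j^\pm}g_j\,dt=\int_0^Tg_ju_j^\pm\,dt,\qquad |E_j^\pm|=\int_0^Tu_j^\pm\,dt.
\]
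The control $\tilde u_j=1_{E_j^+}-1_{E_j^-}$ belongs to $U(\xi)$, and $\|\tilde u\|_0=\|\tilde u\|_1\le V_1(\xi)$.
Since $\|v\|_1\le\|v\|_0$ for all $v\in U(\xi)$, the control $\tilde u$ solves $P_0$ and $V_0(\xi)=V_1(\xi)$.
Finally, $V_1$ is convex because $L$ is linear and $\|\cdot\|_1$ is convex.
\end{IEEEproof}

\section{Value Function in Sparse Optimal Control}
\label{sec:value}

\subsection{H\"older Continuity}
For $I\subset\{1,\dots,m\}$, define
\[
N(I)\triangleq\max\prod_{i=1}^{r}\max\bigl\{1,\ \dim W_{\{j_1,\dots,j_i\}}-\dim W_{\{j_1,\dots,j_{i-1}\}}\bigr\},
\]
where the outer maximum is over all orderings $j_1,\dots,j_r$ of $I$, and $N(\emptyset)=1$.
Put $N\triangleq N(\{1,\dots,m\})$.
Let $P(n,m)$ be the largest product of at most $m$ positive integers with sum $n$. Then $N\le P(n,m)$.
For instance, $P(n,1)=n$, $P(n,2)=\lfloor n^2/4\rfloor$ for $n\ge4$, and $P(3k,m)=3^k$ for $m\ge k$.

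\begin{definition}
Let $\|w\|_\infty\le2$. A {\em part} of $w$ is a function $w'$ with $w'_j=\theta_jw_j$ for some measurable $\theta_j:[0,T]\to[0,1]$.
We call $w$ {\em reduced} if every part $w'$ with $Lw'=0$ vanishes almost everywhere.
\end{definition}

In the next proof, the estimate for one input is a local version of an inequality in the proof of \cite[Theorem 3.3]{CN}.
The induction follows the idea of facial reduction for conic error bounds~\cite{Stu}.

\begin{lemma}\label{lem:reduced}
If $w$ is reduced and $w_j=0$ for $j\notin I$, then $\|w\|_1\le C\|Lw\|^{1/N(I)}$.
\end{lemma}
\begin{IEEEproof}
We use induction on the size of $I$. We may assume $w\ne0$, so that $Lw\ne0$ and $W_I\ne\{0\}$.

The images under $L$ of the parts of $w$ form a convex set $Z\subset W_I$ containing $0$.
Suppose $0$ were interior to $Z$ relative to $W_I$. Then $Lw'=-\varepsilon Lw$ for some part $w'$ and some $\varepsilon>0$, and $(w'+\varepsilon w)/(1+\varepsilon)$ would be a nonzero part with image $0$.
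Hence there is a unit vector $p\in W_I$ with $p\cdot z\ge0$ on $Z$.
This gives $(p\cdot g_j)w_j\ge0$ almost everywhere, and therefore
\begin{equation}\label{eq:sign}
\sum_{j\in I}\int_0^T|p\cdot g_j||w_j|\,dt=p\cdot Lw\le\|Lw\|.
\end{equation}
The unit sphere of $W_I$ is compact. So it suffices to show that each of its points $p_0$ has a neighborhood such that the estimate holds, with one constant, whenever $p$ lies in that neighborhood.

Let $I'=\{j\in I:p_0\perp W_j\}$, which is a proper subset of $I$.
Fix $j\in I\setminus I'$, and put $k_j=\dim(W_{I'}+W_j)-\dim W_{I'}\ge1$.
For every $t$, the vectors $g_j^{(r)}(t)$ with $0\le r<k_j$ span $(W_{I'}+W_j)/W_{I'}$, so $p_0$ is not orthogonal to all of them.
Hence $[0,T]$ is covered by finitely many intervals, on each of which $|p\cdot g_j^{(r)}|\ge c$ for some $r<k_j$ and all $p$ near $p_0$.

Let $a\le2T$ be the integral of $|w_j|$ over one such interval.
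If $r\ge1$, then (F2) shows that the set where $|p\cdot g_j|\le c'a^r$ has measure at most $a/4$, for a small constant $c'$. This set contributes at most $a/2$ to the integral of $|w_j|$.
Thus \eqref{eq:sign} gives $a^{r+1}\le C\|Lw\|$. This is also true if $r=0$.
Since $a\le2T$, we get $a^{k}\le C\|Lw\|$ for $k=\max_{j\in I\setminus I'}k_j$. Summation yields
\begin{equation}\label{eq:outer}
\sum_{j\in I\setminus I'}\int_0^T|w_j|\,dt\le C\|Lw\|^{1/k}.
\end{equation}

Let $w'$ agree with $w$ on the inputs in $I'$ and vanish on the others.
It is reduced. By \eqref{eq:outer} and $\|Lw\|\le C$, we have $\|Lw'\|\le C\|Lw\|^{1/k}$.
The induction hypothesis gives $\|w'\|_1\le C\|Lw\|^{1/(kN(I'))}$.
Finally, $kN(I')\le N(I)$, as we see by listing $I'$ first and then an index $j$ with $k_j=k$.
Together with \eqref{eq:outer}, this proves the lemma.
\end{IEEEproof}

\begin{theorem}\label{thm:holder}
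For every system \eqref{eq:system} and every $T>0$,
\[
|V_0(\xi)-V_0(\eta)|\le C\|\xi-\eta\|^{1/N},\qquad \xi,\eta\in R.
\]
In particular, $V_0$ is H\"older continuous on $R$ with exponent $1/P(n,m)$.
\end{theorem}
\begin{IEEEproof}
Let $u$ solve $P_1$ for $\xi$. By weak compactness, some $u'\in U(\eta)$ minimizes $\|u'-u\|_1$.
Then $w=u'-u$ is reduced. Indeed, if $w'$ were a nonzero part with $Lw'=0$, then $u'-w'$ would belong to $U(\eta)$ and be closer to $u$.
Theorem \ref{thm:equal} and Lemma \ref{lem:reduced} give
\[
V_0(\eta)-V_0(\xi)\le\|w\|_1\le C\|\eta-\xi\|^{1/N}.
\]
Exchanging $\xi$ and $\eta$ completes the proof.
\end{IEEEproof}

\subsection{Sobolev Regularity}
To integrate over $R$, we need it to have interior points.
\begin{assumption}\label{ass}
The system \eqref{eq:system} is controllable.
\end{assumption}
Any system with $B\ne0$ satisfies this after restriction to its controllable subspace, which is the span of $R$.

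Theorem \ref{thm:holder} and convexity give $\|\nabla V_0(\xi)\|\le C\,\mathrm{dist}(\xi,\partial R)^{1/N-1}$.
For $N>1$, this bound lies in $L^q$ only when $q<N/(N-1)$. To reach all $q<2$, we use a different argument.

For $\bm j=(j_1,\dots,j_n)\in\{1,\dots,m\}^n$ and $\bm t\in[0,T]^n$, put
\[
M=M_{\bm j}(\bm t)\triangleq[\,g_{j_1}(t_1)\ \cdots\ g_{j_n}(t_n)\,].
\]
All integrals in $\bm t$ are restricted to the set where $M$ is invertible.
The first lemma expresses the distribution of $\nabla V_0$ through these matrices.
It is a counterpart of the classical determinant formulas for the volume and surface area measure of a zonoid~\cite[Sec.~5.3]{Sch}.

\begin{lemma}\label{lem:law}
Under Assumption \ref{ass}, every Borel function $\Phi:\R^n\to[0,\infty)$ satisfies
\begin{equation}\label{eq:law}
\int_R\Phi(\nabla V_0)\,d\xi=\frac1{n!}\sum_{\bm j}\sum_{\sigma\in\{-1,1\}^n}\int|\det M|\,\Phi(M^{-\T}\sigma)\,d\bm t.
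\end{equation}
\end{lemma}
\begin{IEEEproof}
Extend $V_0$ by $+\infty$ outside $R$. By Theorems \ref{thm:equal} and \ref{thm:holder}, the extension is convex and lower semi-continuous, and
\[
V_0^*(p)=\sup_{\|u\|_\infty\le1}\bigl(p\cdot Lu-\|u\|_1\bigr)=\sum_j\int_0^T\psi(p\cdot g_j)\,dt,\qquad \psi(s)\triangleq\max\{|s|-1,0\}.
\]
By (F1), the sets $\partial V_0^*(E)$ and $\{\xi:\nabla V_0(\xi)\in E\}$ differ by a null set.
Hence the left side of \eqref{eq:law} is $\int\Phi\,d\mu_{V_0^*}$.
Both sides are integrals of $\Phi$ against finite Borel measures, so we may assume that $\Phi$ is continuous with compact support.

Let $\psi_\varepsilon$ be a standard mollification of $\psi$, and let $h_\varepsilon(p)=\sum_j\int_0^T\psi_\varepsilon(p\cdot g_j)\,dt$.
Then $h_\varepsilon$ is smooth and convex, and $h_\varepsilon\to V_0^*$ uniformly.
Its Hessian is $\sum_j\int_0^T\psi_\varepsilon''(p\cdot g_j)g_jg_j^\T\,dt$.
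The Cauchy--Binet formula, in its integral form, gives
\[
\det\nabla^2h_\varepsilon(p)=\frac1{n!}\sum_{\bm j}\int(\det M)^2\prod_{i=1}^n\psi_\varepsilon''\bigl(p\cdot g_{j_i}(t_i)\bigr)\,d\bm t.
\]
Substituting $y=M^\T p$, we obtain
\[
\int\Phi\,d\mu_{h_\varepsilon}=\frac1{n!}\sum_{\bm j}\int|\det M|\int_{\R^n}\Phi(M^{-\T}y)\prod_{i=1}^n\psi_\varepsilon''(y_i)\,dy\,d\bm t.
\]
Since $\psi''=\delta_{-1}+\delta_1$, the inner integral is at most $2^n\sup\Phi$ and tends to $\sum_\sigma\Phi(M^{-\T}\sigma)$.
Now \eqref{eq:law} follows from dominated convergence and (F1).
\end{IEEEproof}

It remains to control $\|M^{-1}\|$. For a square matrix $J$, put $\kappa(J)\triangleq\det(I+J^\T J)^{1/2}\ge1$.
This number is invariant under orthogonal changes of basis.
By the Cauchy--Binet formula, $\kappa(J)^2$ is the sum of the squares of all minors of $J$, including the empty minor $1$.

\begin{lemma}\label{lem:matrix}
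If $M=M_{\bm j}(\bm t)$ is invertible and $D$ is any invertible real diagonal matrix, then
\[
\|M^{-1}\|\le C\,\kappa(D^{-1}M^{-1}AMD),
\]
where $C$ does not depend on $\bm j$, $\bm t$ or $D$.
\end{lemma}
\begin{IEEEproof}
Let $y_1,\dots,y_n$ be the columns of $M$, and let $D=\mathrm{diag}(d_1,\dots,d_n)$.
After permuting the entries of $\bm j$, $\bm t$ and $D$ together, we may assume $|d_1|\ge\dots\ge|d_n|$.
Put
\[
S=MD,\qquad J=S^{-1}AS,\qquad H_i=W_{j_1}+\dots+W_{j_i}.
\]
Then $H_0=\{0\}$, $H_n=\R^n$, and each $S^{-1}H_i$ is $J$-invariant.
Let $G_i$ be the orthogonal complement of $S^{-1}H_{i-1}$ in $S^{-1}H_i$. Let $\Pi_i$ be the orthogonal projection onto $G_i$, and put $J_i=\Pi_iJ|_{G_i}$.
If $G_i=\{0\}$, we set $\kappa(J_i)=1$.

In an orthonormal basis adapted to the $G_i$, the matrix $J$ is block triangular with diagonal blocks $J_i$.
A minor that takes equally many rows and columns from each block is a product of minors of the $J_i$. Summing the squares of these minors gives
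\begin{equation}\label{eq:product}
\prod_{i=1}^n\kappa(J_i)\le\kappa(J).
\end{equation}

The eigenvalues of $J_i$ are eigenvalues of $A$. Hence $|\det(zI-J_i)|\ge1$ on the circle $|z|=\|A\|+1$.
Each entry of the adjugate of $zI-J_i$ is a signed sum of boundedly many minors of $J_i$ multiplied by powers of $z$.
Thus $\|(zI-J_i)^{-1}\|\le C\kappa(J_i)$ on this circle, and Cauchy's integral formula gives
\begin{equation}\label{eq:powers}
\|J_i^k\|\le C\kappa(J_i),\qquad 0\le k<n.
\end{equation}

We claim that for every $v\in H_i$ there is $a\in\R^n$ with
\begin{equation}\label{eq:step}
v-Ma\in H_{i-1},\qquad\|a\|\le C\kappa(J_i)\|v\|.
\end{equation}
Since $e^{At_i}v\in H_{i-1}+W_{j_i}$, there is a polynomial $f$ of degree less than $n$, with coefficients bounded by $C\|v\|$, such that $e^{At_i}v+f(A)b_{j_i}\in H_{i-1}$.
The constant is uniform because there are finitely many $\bm j$.
Applying $e^{-At_i}$ gives $v-f(A)y_i\in H_{i-1}$.
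We have $S^{-1}y_i=e_i/d_i$, and $\Pi_iJ=J_i\Pi_i$ on $S^{-1}H_i$. Therefore
\[
x\triangleq\Pi_iS^{-1}v=\frac1{d_i}f(J_i)\Pi_ie_i,
\]
and \eqref{eq:powers} gives $|d_i|\|x\|\le C\kappa(J_i)\|v\|$.
By the definition of $x$, the vector $v-Sx=v-\sum_ld_lx_ly_l$ belongs to $H_{i-1}$.
The terms with $l<i$ belong to $H_{i-1}$ and may be dropped.
Put $a_l=0$ for $l<i$ and $a_l=d_lx_l$ for $l\ge i$.
By the ordering of the $d_l$, we have $\|a\|\le|d_i|\|x\|$, which proves \eqref{eq:step}.

Now start from any $v\in\R^n$, and apply \eqref{eq:step} to the successive remainders for $i=n,\dots,1$.
Step $i$ multiplies the norm of the remainder by at most $C\kappa(J_i)$, and the last remainder is $0$.
The resulting vectors $a$ sum to $M^{-1}v$, so $\|M^{-1}v\|\le C\prod_i\kappa(J_i)\|v\|$.
The lemma follows from \eqref{eq:product}.
\end{IEEEproof}

The freedom in $D$ allows us to turn $D^{-1}M^{-1}AMD$ into the Jacobian matrix of a logarithmic map.
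Its minors can then be integrated by counting solutions, a device familiar from area bounds for amoebas~\cite{PR}.

\begin{lemma}\label{lem:integral}
For every $\bm j$ and every $\lambda\ge2$,
\[
\int_{\{\|M^{-1}\|\le\lambda\}}\|M^{-1}\|\,d\bm t\le C(\log\lambda)^{n-1}.
\]
\end{lemma}
\begin{IEEEproof}
Fix a set $\mathcal V$ of $n(n-1)+1$ vectors in $\R^n$, any $n$ of which are linearly independent.
There is $\gamma>0$ such that each unit vector $\theta$ satisfies $|\theta\cdot v|<\gamma$ for at most $n-1$ vectors $v\in\mathcal V$.
Suppose $\|M^{-1}\|\le\lambda$. The $k$th row of $M^{-1}$ has inner product $1$ with the $k$th column of $M$, so its norm lies between $c$ and $\lambda$.
The $n$ normalized rows exclude at most $n(n-1)$ elements of $\mathcal V$.
Hence, for some $v\in\mathcal V$, the vector $x(\bm t)\triangleq M(\bm t)^{-1}v$ satisfies
\begin{equation}\label{eq:range}
c\le|x_k(\bm t)|\le C\lambda,\qquad k=1,\dots,n.
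\end{equation}
It therefore suffices to fix $v$ and integrate $\|M^{-1}\|$ over the set $\Omega$ of all $\bm t\in[0,T]^n$ where $M$ is invertible and \eqref{eq:range} holds.

The map $F\triangleq(\log|x_1|,\dots,\log|x_n|)$ is analytic near $\Omega$. It sends $\Omega$ into a cube of side $C\log\lambda$.
Differentiating $Mx=v$ and using $g_j'=-Ag_j$, we find $\partial x/\partial t_l=x_lM^{-1}AMe_l$. Hence
\[
F'(\bm t)=D^{-1}M^{-1}AMD,\qquad D=\mathrm{diag}(x(\bm t)).
\]
By Lemma \ref{lem:matrix}, $\|M^{-1}\|$ is at most $C$ times the sum of the absolute values of the minors of $F'$.
The minors of orders $0$ and $n$ are the constants $1$ and $\det A$.

Consider a minor $\Delta$ of order $r$, where $1\le r\le n-1$, with row set $K$ and column set $Q$.
Fix the variables $t_l$ with $l\notin Q$, and fix $y\in\R^K$.
If $F_k(\bm t)=y_k$ for all $k\in K$, then, for one of the $2^r$ choices $\alpha_k=\pm\arctan e^{y_k}$,
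\begin{equation}\label{eq:analytic}
\cos\alpha_k\,\bigl(\mathrm{adj}\,M(\bm t)\,v\bigr)_k-\sin\alpha_k\,\det M(\bm t)=0,\qquad k\in K.
\end{equation}
This system is analytic in the unknowns $(t_l)_{l\in Q}$ and in the parameters $\alpha$ and $(t_l)_{l\notin Q}$. All of them range over compact boxes.
A solution in $\Omega$ with $\Delta\ne0$ is an isolated solution of \eqref{eq:analytic}, by the inverse function theorem.
By (F3), the number of such solutions is bounded independently of $y$, $\lambda$ and the fixed variables.
Applying (F4) in the variables $(t_l)_{l\in Q}$ and then integrating over the others, we obtain
\[
\int_\Omega|\Delta|\,d\bm t\le C(\log\lambda)^r.
\]
Summing over all minors proves the lemma.
\end{IEEEproof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, the following hold for every $T>0$.
\begin{enumerate}
\item For all $\lambda\ge2$,
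\begin{equation}\label{eq:main}
\mathcal E(\lambda)\triangleq\int_R\min\{\|\nabla V_0\|,\lambda\}^2\,d\xi\le C(\log\lambda)^{n-1}.
\end{equation}
In particular, $V_0\in W^{1,q}(\mathrm{int}\,R)$ for every $1\le q<2$.
\item If every nonzero column of $B$ is an eigenvector of $A$, then $V_0$ is Lipschitz on $R$.
\item In every other case, $|\{\xi\in R:\|\nabla V_0(\xi)\|>\lambda\}|\ge c\lambda^{-2}$ for all $\lambda\ge2$. In particular, $V_0\notin W^{1,2}(\mathrm{int}\,R)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
1) Put $X=\|M^{-1}\|$. The least singular value of $M$ is $1/X$ and the others are bounded, so $|\det M|\le C/X$.
Also $\|M^{-\T}\sigma\|\le\sqrt n\,X$. Lemma \ref{lem:law} gives
\[
\mathcal E(\lambda)\le C\sum_{\bm j}\int\frac{\min\{X,\lambda\}^2}{X}\,d\bm t.
\]
The integrand equals $X$ where $X\le\lambda$. It is at most $4^{-k}X$ where $2^k\lambda<X\le2^{k+1}\lambda$ and $k\ge0$.
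By Lemma \ref{lem:integral},
\[
\mathcal E(\lambda)\le C\sum_{k\ge0}4^{-k}\bigl(\log(2^{k+1}\lambda)\bigr)^{n-1}\le C(\log\lambda)^{n-1}.
\]
Chebyshev's inequality then gives
\begin{equation}\label{eq:tail}
|\{\|\nabla V_0\|>\lambda\}|\le C\lambda^{-2}(\log\lambda)^{n-1},
\end{equation}
so $\nabla V_0\in L^q$ for $q<2$.
Since $V_0$ is bounded and locally Lipschitz in $\mathrm{int}\,R$, it belongs to $W^{1,q}(\mathrm{int}\,R)$.

2) Here $\dim W_j\le1$ for all $j$. Hence $N=1$, and Theorem \ref{thm:holder} applies.

3) For some $j$, the vectors $b_j$ and $Ab_j$ are independent, and hence so are $g_j(T/2)$ and $g_j'(T/2)$.
By controllability, we can complete the latter two to a basis with vectors $g_{j_i}(t_i^0)$, where $3\le i\le n$ and $0<t_i^0<T$.
Take $\bm j=(j,j,j_3,\dots,j_n)$.
Subtracting the first column of $M$ from the second shows that $|\det M|\ge c|t_1-t_2|$ on a small cube centered at $(T/2,T/2,t_3^0,\dots,t_n^0)$.

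Choose $\sigma$ with $\sigma_1=1$ and $\sigma_2=-1$, and put $p=M^{-\T}\sigma$.
Then $p\cdot(g_j(t_1)-g_j(t_2))=2$, so $\|p\|\ge c/|t_1-t_2|$.
Lemma \ref{lem:law}, applied to the indicator function of $\{\|p\|>\lambda\}$, gives
\[
|\{\|\nabla V_0\|>\lambda\}|\ge c\int_0^{c/\lambda}s\,ds.
\]
This is the stated bound. Multiplying it by $\lambda$ and integrating over $\lambda\ge2$ shows that $\nabla V_0\notin L^2$.
\end{IEEEproof}

In terms of continuity, $V_0$ is Lipschitz in mean square up to a logarithm, however small its H\"older exponent may be.

\begin{corollary}
Suppose Assumption \ref{ass} holds. For every $\lambda\ge2$, the function $V_0$ is $\lambda$-Lipschitz on a subset of $R$ whose complement in $R$ has volume at most $C\lambda^{-2}(\log\lambda)^{n-1}$.
Moreover, for $0<\|\zeta\|\le1/2$,
\[
\int_{R\cap(R-\zeta)}|V_0(\xi+\zeta)-V_0(\xi)|^2\,d\xi\le C\|\zeta\|^2\Bigl(\log\frac1{\|\zeta\|}\Bigr)^{n-1}.
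\]
\end{corollary}
\begin{IEEEproof}
At points of differentiability, convexity gives
\[
|V_0(\xi)-V_0(\eta)|\le\max\{\|\nabla V_0(\xi)\|,\|\nabla V_0(\eta)\|\}\,\|\xi-\eta\|.
\]
The first assertion follows from \eqref{eq:tail}.
The left side is also at most $mT$, so the second follows from \eqref{eq:main} with $\lambda=1/\|\zeta\|$.
\end{IEEEproof}

\section{Examples}
\label{sec:example}

\subsection{The Power of the Logarithm}
For every $n\ge2$ and $T>0$, we give a controllable system with $\mathcal E(\lambda)\ge c(\log\lambda)^{n-1}$ for large $\lambda$.
Let $m=n$ and $B=-I$, and let $Ae_k=-e_{k+1}$ for $k<n$ and $Ae_n=0$. Then
\[
g_1(t)=\Bigl(1,t,\dots,\frac{t^{n-1}}{(n-1)!}\Bigr)^\T,\qquad g_k=g_1^{(k-1)}.
\]
Take $\bm j=(1,2,\dots,n-1,1)$ and $\bm t=(t_1,\dots,t_{n-1},s)$, and put $f(s)=\det M$.
The upper left block of $M$ of order $n-1$ is lower triangular with unit diagonal.
Hence $f^{(n-1)}=1$, and the last diagonal entry of $M^{-1}$ is $1/f(s)$.
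Also $f^{(k-1)}(t_k)=0$ for $1\le k<n$, since that determinant has two equal columns.
For $s<t_1<\dots<t_{n-1}$, repeated integration gives
\[
|f(s)|=\bigl|\{(s_1,\dots,s_{n-1}):s\le s_1\le\dots\le s_{n-1},\ s_k\le t_k\text{ for all }k\}\bigr|.
\]
Put $x_k=t_k-s$, and restrict to the region
\[
0\le s\le T/2,\qquad x_1\ge2\lambda^{-1/(n-1)},\qquad x_{k+1}\ge2x_k\ \ (1\le k\le n-2),\qquad x_{n-1}\le T/2.
\]
The set above contains $[s,t_1]\times[t_1,t_2]\times\dots\times[t_{n-2},t_{n-1}]$ and lies in $\prod_k[s,t_k]$. Thus
\[
\lambda^{-1}\le2^{2-n}\prod_kx_k\le|f(s)|\le\prod_kx_k.
\]
The mean of $\|M^{-\T}\sigma\|^2$ over $\sigma$ is the sum of the squared entries of $M^{-1}$.
So for each $\bm t$, some $\sigma$ satisfies $\|M^{-\T}\sigma\|\ge1/|f(s)|$.
By Lemma \ref{lem:law}, $n!\,\mathcal E(\lambda)$ is at least the integral of $1/|f(s)|\ge\prod_kx_k^{-1}$ over the region.
In the variables $\log x_k$, the region is a simplex of dimension $n-1$ and side $(\log\lambda)/(n-1)+O(1)$. This proves the claim.

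\subsection{The H\"older Exponent}
First consider any controllable single-input system.
Choose a unit vector $\nu$ orthogonal to $b_1,\dots,A^{n-2}b_1$, so that $|\nu\cdot g_1(t)|\le Ct^{n-1}$.
For small $\delta>0$, Lemma \ref{lem:bang} gives $\delta\nu=\int_0^sg_1\varphi\,dt$, where $\varphi=\mathrm{sgn}(p\cdot g_1)$ on $[0,T]$. Hence $\delta\le Cs^n$.
The control $\varphi$ is the unique maximizer of $p\cdot Lu$ over $\|u\|_\infty\le1$, so $V_0(L\varphi)=T$.
Switching it off on $[0,s]$ gives
\[
V_0(L\varphi-\delta\nu)\le T-s\le T-c\delta^{1/n}.
\]
Thus the best H\"older exponent is exactly $1/n$ for every system covered by the continuity theorems of \cite{IN1,IN3}.

Next, for arbitrary $n$, $m$ and $T$, we construct a controllable system with nonsingular $A$ whose best exponent is $1/P(n,m)$.
Write $P(n,m)=k_1\cdots k_r$ with $k_1+\dots+k_r=n$ and $r\le m$, and put $\tau=T/2$.
Let $A_i$ be a real $k_i\times k_i$ matrix with the distinct eigenvalues
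\[
\frac{-i\log2+2\pi\ell\sqrt{-1}}{\tau},
\]
where $\ell$ runs over $k_i$ integers placed symmetrically about $0$. Then $e^{-A_i\tau}=2^iI$.
Choose $\beta_i$ such that $(A_i,\beta_i)$ is controllable, and put $h_i(t)=-e^{-A_it}\beta_i$.
As above, choose a unit vector $\nu_i$ with $|\nu_i\cdot h_i(t)|\le Ct^{k_i-1}$.

Let $A=\mathrm{diag}(A_1,\dots,A_r)$.
For $i\le r$, let $b_i$ have $\beta_i$ in block $i$, have $\nu_{i-1}$ in block $i-1$ if $i\ge2$, and vanish elsewhere.
Any remaining columns of $B$ are zero, and we leave those inputs unused.
The matrix $A$ is nonsingular. By induction, $W_{\{1,\dots,i\}}$ is the sum of the first $i$ blocks, so the system is controllable.

For small $\delta>0$, put $z_r=\delta\nu_r$ and proceed for $i=r,\dots,1$.
Given a small nonzero $z_i\in\R^{k_i}$, Lemma \ref{lem:bang} provides $s_i<\tau$ and $\varphi_i=\mathrm{sgn}(p_i\cdot h_i)$ with
\begin{equation}\label{eq:zi}
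z_i=\int_0^{s_i}h_i\varphi_i\,dt,\qquad\text{and hence}\qquad|\nu_i\cdot z_i|\le Cs_i^{k_i}.
\end{equation}
Since $h_i(t+\tau)=2^ih_i(t)$, the function $\varphi_i$ has period $\tau$.
Split $[0,s_i]$ according to the sign of $\varphi_i$ into sets $E_i$ and $E_i'$, named so that $|E_i|\ge|E_i'|$. Define
\[
w_i=\varphi_i\ \text{ on }E_i,\qquad w_i=2^{-i}\varphi_i\ \text{ on }\tau+E_i',\qquad w_i=0\ \text{ elsewhere}.
\]
The input $w_i$ contributes $z_i$ to block $i$ of $Lw$. If $i\ge2$, it also contributes $-z_{i-1}$ to block $i-1$, where we define
\[
z_{i-1}\triangleq\int_{E_i}e^{-A_{i-1}t}\nu_{i-1}\varphi_i\,dt+\frac12\int_{E_i'}e^{-A_{i-1}t}\nu_{i-1}\varphi_i\,dt.
\]
Then $\|z_{i-1}\|\le Cs_i$, and for small $s_i$,
\begin{equation}\label{eq:leak}
|\nu_{i-1}\cdot z_{i-1}|\ge|E_i|-\tfrac12|E_i'|-Cs_i^2\ge s_i/8.
\end{equation}
So $z_{i-1}$ is nonzero and tends to $0$ with $\delta$, and the construction can continue.

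By \eqref{eq:zi} and \eqref{eq:leak}, we have $\delta\le Cs_r^{k_r}$ and $s_i\le Cs_{i-1}^{k_{i-1}}$ for $i\ge2$. Hence $\delta\le Cs_1^{P(n,m)}$.
The contributions to all blocks but the last cancel, so
\[
\|Lw\|=\|z_r\|=\delta,\qquad\|w\|_1\ge s_1/2\ge c\delta^{1/P(n,m)}.
\]
Let $\xi=L\varphi$ with $\varphi=(\varphi_1,\dots,\varphi_r)$, and let $u\in U(\xi)$.
Only input $r$ acts on block $r$, and pairing that block with $p_r$ forces $u_r=\varphi_r$.
Block $r-1$ then forces $u_{r-1}=\varphi_{r-1}$, and so on. Thus $V_0(\xi)=rT$.
Since $w$ is a part of $\varphi$, the control $\varphi-w$ is admissible for $\xi-Lw$ and has $L^1$ norm $rT-\|w\|_1$.
By Theorem \ref{thm:equal},
\[
V_0(\xi)-V_0(\xi-Lw)\ge c\|Lw\|^{1/P(n,m)}.
\]
Letting $\delta\to0$ excludes every larger exponent.

\section{Conclusion}
\label{sec:conclusion}
We have replaced the continuity of the sparse value function by two estimates on the whole reachable set of a linear time-invariant system with box-constrained inputs.
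The best H\"older exponent common to all systems with $n$ states and $m$ inputs is $1/P(n,m)$.
For every controllable system, either the value function is Lipschitz or its gradient lies in $L^q$ exactly for $q<2$.
By Theorem \ref{thm:equal}, the same statements hold for minimum fuel control.
We have not determined the best H\"older exponent of each individual multi-input system, or the least power of the logarithm in \eqref{eq:main} for each individual system.

\end{document}
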